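# k-means with missing entries: about k log log k centers are sufficient and necessary

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A point in $\mathbb R^d$ with at most $\Delta$ missing entries is an axis-parallel flat, and for $\Delta=1$ it is a line. When $k$ is part of the input, the $k$-means of such flats cannot be approximated in polynomial time within any factor, unless P = NP. An efficient algorithm must therefore use more than $k$ centers. We determine how many, up to a lower-order factor.

For every fixed $\Delta$ and $\varepsilon>0$, and in any dimension, we compute in polynomial time $O(k\log\log k)$ centers whose cost is at most $1+\varepsilon$ times that of the best $k$ centers. Earlier polynomial-time methods increase the number of centers by a logarithmic factor.

This is nearly optimal already for one missing entry per point, whatever factor is allowed in the cost. Using $O(k)$ centers is NP-hard under randomized reductions. Moreover, $\Omega(k\log\log k/(\log\log\log k)^2)$ centers are needed unless NP has randomized quasi-polynomial time algorithms.

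## 2 Introduction

Clustering algorithms are often run on records in which some entries are unknown. Gao, Langberg and Schulman [3] represent such a record by the flat of all its completions. This is a main motivation for the $k$-means problem for lines, for which Marom and Feldman [1, 2] constructed coresets.

All known approximation schemes for these problems take time exponential in $k$. This is unavoidable, since it is NP-hard to decide whether the optimal cost is zero [4]. The usual remedy is to return $\beta k$ centers and compare their cost with that of the best $k$ centers. The construction in [1] starts from such a solution, with $\beta=\log n$.

For complete points, a constant $\beta$ already gives a $(1+\varepsilon)$-approximation [9]. The proof relies on the triangle inequality, which fails for lines. Without that inequality the problem resembles set cover, where a logarithmic loss is necessary. We show that missing entries lie strictly between these two cases: the right value of $\beta$ is doubly logarithmic.

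### 2.1 Preliminaries

- We write $[n]=\{1,\dots,n\}$, and $p[j]$ for the $j$th coordinate of $p\in\mathbb R^d$. The base of $\log$ is 2, and ties are broken in a fixed way.
- For $M\subseteq[d]$, $\|p\|_{-M}$ is the Euclidean norm of $p$ after deleting the coordinates in $M$.
- A *$\Delta$-point* is a flat $\ell=\{p: p[j]=x[j]\text{ for all } j\notin M(\ell)\}$, where $x\in\mathbb R^d$ and $|M(\ell)|\le\Delta$. We say that $\ell$ *knows* the coordinates outside $M(\ell)$. Its distance from a point $p$ is $\mathrm{dist}(\ell,p)=\|x-p\|_{-M(\ell)}$.
- For a set $L$ of $\Delta$-points with positive weights $w$ and a finite $B\subseteq\mathbb R^d$, let $\mathrm{dist}(\ell,B)=\min_{p\in B}\mathrm{dist}(\ell,p)$ and $\mathrm{cost}(L,B)=\sum_{\ell\in L}w(\ell)\,\mathrm{dist}^2(\ell,B)$. All input numbers are rational.

### 2.2 Problem Statement

**Definition 2.1 ($k$-means with missing entries)** Given a weighted set $L$ of $n$ $\Delta$-points in $\mathbb R^d$ and an integer $k\le n$, find at most $k$ centers of minimum cost. This minimum is denoted by $\mathrm{opt}(L,k)$.

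**Definition 2.2 ($(\alpha,\beta)$-approximation)** A set $B\subseteq\mathbb R^d$ is an $(\alpha,\beta)$-approximation for $L$ if $|B|\le\beta k$ and $\mathrm{cost}(L,B)\le\alpha\cdot\mathrm{opt}(L,k)$.

We ask for the smallest $\beta$ that can be achieved in time polynomial in $n$, $d$ and $k$.

### 2.3 Related Work

Eiben et al. [5] and Cho and Oh [6] gave $(1+\varepsilon,1)$-approximations for $\Delta$-points in time exponential in $k$. Braverman et al. [7] gave coresets whose size is polynomial in $k$ for fixed $\Delta$, but the problem must still be solved on the coreset. The hardness result of Lee and Schulman [4] concerns $\beta=1$.

To our knowledge, the best previous $\beta$ in polynomial time was logarithmic. It follows from the rounding of Lin and Vitter [8], which applies to arbitrary distances and a finite set of candidate centers.

For $\Delta=1$ and optimal cost zero, a doubly logarithmic bound can be deduced from results on shallow-cell complexity [12], because $m$ points span only $O(m\log m)$ axis-parallel lines. That argument does not cover positive cost, where lines become high-dimensional cylinders of different radii. It also fails for $\Delta=2$, since the $m$ standard basis vectors span $\binom m2$ axis-parallel planes.

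**Other works.** Hitting lines of arbitrary directions in the plane was recently shown to be NP-hard to approximate within any constant [15]. Such lines can require $\varepsilon$-nets of size $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ [16]. Neither statement gives a lower bound for axis-parallel lines.

We use several known ideas:

- The algorithm uses candidate centers in the style of [10], and the filtering of [8].
- It samples from a fractional solution as in [9], and oversamples and then repairs as in [11].
- Its analysis uses region growing [13], and samples of nested neighborhoods as in [14].
- The lower bound uses Feige's multi-prover system [17], and list decoding as in hardness proofs for hypergraph vertex cover [19].
- It analyzes a random subset of a grid by containers, as Balogh and Solymosi did for $\varepsilon$-nets [20].

## 3 Approximation for k-means with missing entries

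Throughout, $k\ge4$, $\Delta\ge1$ and
$$b=\Delta\cdot\log\min\{d+1,\ \Delta\log k\}.$$
For fixed $\Delta$ we have $b=O(\log\log k)$, regardless of $n$, $d$ and the spread of the data.

**Theorem 3.1** Let $L$ be a weighted set of $n$ $\Delta$-points in $\mathbb R^d$ and let $\varepsilon\in(0,1)$. With probability at least $0.9$, Algorithm 1 returns a $(1+\varepsilon,\beta)$-approximation for $L$, where
$$\beta=O\big(b+\log(1/\varepsilon)\big).$$
Its expected running time is $(nd)^{O(\Delta/\varepsilon)}$ times a polynomial in the input length.

For fixed $\Delta$ and $\varepsilon$, one may first compute the coreset of [7] for $\beta k$ centers. The running time then becomes near-linear in $n$ and stays polynomial in $k$ and $d$.

The algorithm solves a linear program and samples centers from its solution. A sample of $sk$ centers fails to serve a given flat with probability at most $e^{-s}$, but the cost of a failure is unbounded. The next theorem provides a small backup set that bounds this cost.

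**Theorem 3.2** Let $y$ be a measure of total mass $k$ on a finite set $P\subseteq\mathbb R^d$. Suppose that every $\ell\in L$ has a radius $r_\ell\ge0$ such that
$$y(\{p\in P:\mathrm{dist}(\ell,p)\le r_\ell\})\ge 1/2 .$$
Then there is a set $B_0\subseteq\mathbb R^d$ of $O(bk)$ points such that $\mathrm{dist}(\ell,B_0)\le\Psi r_\ell$ for every $\ell\in L$, where $\Psi=2^{O(b)}$. It can be computed in expected time $(d+1)^\Delta$ times a polynomial in the input length.

---

**Algorithm 1:** FEW-CENTERS$(L,w,k,\varepsilon)$

**Input:** A set $L$ of $\Delta$-points with weights $w$, an integer $k$, and $\varepsilon\in(0,1)$.

**Output:** A set of centers that satisfies Theorem 3.1.

1. Let $P$ be the candidate set of Claim 4.1.
2. Minimize $\sum_\ell w(\ell)c_\ell$, where $c_\ell=\sum_{p\in P}x_{\ell,p}\,\mathrm{dist}^2(\ell,p)$, subject to $\sum_p x_{\ell,p}=1$, $\ 0\le x_{\ell,p}\le y(p)$ and $\sum_p y(p)=k$.
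3. Let $B_0$ be the set of Theorem 3.2 for $y$ and the radii $r_\ell=\sqrt{2c_\ell}$.
4. Let $s=\lceil\ln(8\Psi^2/\varepsilon)\rceil$. Draw $\lceil15/\varepsilon\rceil$ independent samples, each consisting of $sk$ i.i.d. points from the distribution $y/k$.
5. **Return** $B_0\cup S$ for the sample $S$ that minimizes $\mathrm{cost}(L,B_0\cup S)$.

---

Only squares of radii are ever compared, so no square roots need to be computed.

Both terms of the minimum that defines $b$ are nearly optimal for lines.

**Theorem 3.3** There is a constant $c>0$ with the following property. Consider axis-parallel lines with integer coordinates and unit weights. Suppose that a randomized polynomial-time algorithm computes an $(\alpha,\beta)$-approximation with probability at least $2/3$, where $\alpha$ is finite but otherwise arbitrary.

1. If it does so in a fixed, sufficiently large dimension $d$ with $\beta\le c\log d/(\log\log d)^2$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, this holds if it achieves a constant $\beta$ in all dimensions.
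2. If it does so in all dimensions with $\beta\le c\log\log k/(\log\log\log k)^2$ for all large $k$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.

A factor of $(\log\log\log k)^2$ remains between Theorems 3.1 and 3.3. We also do not prove that the dependence of $\beta$ on $\Delta$ is optimal.

## 4 Proof of Correctness

### 4.1 From the backup set to a $(1+\varepsilon)$-approximation

The *merge* of a sequence of $\Delta$-points is the point that takes each coordinate from the first member that knows it, and is $0$ where no member does. Let $m=\lceil4/\varepsilon\rceil$. Let $P$ consist of all averages of $m$ merges, each of a sequence of $\Delta+1$ members of $L$. Then $|P|\le n^{(\Delta+1)m}$.

**Claim 4.1** Some set of at most $k$ points of $P$ has cost at most $(1+\varepsilon/4)\,\mathrm{opt}(L,k)$.

**Proof.** Fix a cluster $L'$ of an optimal solution. Let $W_j$ be the weight of the members of $L'$ that know coordinate $j$. When $W_j>0$, let $\mu_j$ and $\sigma_j^2$ be the weighted mean and variance of their entries. Serving $L'$ by a point $p$ costs
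$$\sum_{j:W_j>0}W_j\big(\sigma_j^2+(p[j]-\mu_j)^2\big).$$

Draw an infinite i.i.d. sequence from $L'$, proportionally to weight, and take its merge. The $j$th coordinate of the merge has mean $\mu_j$ and variance $\sigma_j^2$. Only the first member and at most $\Delta$ others supply entries, so this is also the merge of $\Delta+1$ members. The average of $m$ independent copies lies in $P$, and its expected cost is $(1+1/m)\sum_jW_j\sigma_j^2$. □

**Proof of Theorem 3.1, assuming Theorem 3.2.** By Claim 4.1, the value of the linear program is at most $(1+\varepsilon/4)\,\mathrm{opt}(L,k)$. The radii in Line 3 satisfy the assumption of Theorem 3.2, by Markov's inequality and $x_{\ell,p}\le y(p)$.

Fix $\ell$ and consider one sample $S$. Mark each sampled point $p$ with probability $x_{\ell,p}/y(p)$. Each draw is marked with probability $1/k$, and a marked draw equals $p$ with probability $x_{\ell,p}$. Serve $\ell$ by the first marked draw, or by $B_0$ if there is none. This gives
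$$\mathbb E\,\mathrm{dist}^2(\ell,B_0\cup S)\le c_\ell+e^{-s}\cdot2\Psi^2c_\ell\le(1+\varepsilon/4)c_\ell .$$

The expected cost is thus at most $(1+9\varepsilon/16)\,\mathrm{opt}(L,k)$. By Markov's inequality, each sample yields a $(1+\varepsilon)$-approximation with probability at least $\varepsilon/5$. All samples fail with probability at most $e^{-3}$. The output has $O(bk)+sk=O\big(k(b+\log(1/\varepsilon))\big)$ points. □

### 4.2 The backup set

We now prove Theorem 3.2. To *sample at rate $a$* from a measure $y$ means to include each point $p$ independently with probability $\min\{1,a\,y(p)\}$. Such a sample misses a set of mass $\mu$ with probability at most $e^{-a\mu}$.

It would therefore suffice to reduce the input to $k\cdot2^{O(b)}$ sets of constant mass. We could then sample at rate $O(b)$ and repair the sets that were missed. A first reduction leaves $(\Delta k)^{O(\Delta)}$ sets, called cells. We then construct a second measure, of very small total mass, that takes care of all but $k\cdot2^{O(b)}$ of them.

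Put
$$h=\lfloor\log k\rfloor+3,\qquad\Gamma=4h,\qquad R=2h\Delta,\qquad\eta=\frac1{4\Delta},\qquad\Lambda=1+\Delta\Gamma .$$

#### 4.2.1 Cells

**Definition 4.2 (cell)** A *cell* is a triple $(F,M,r)$, with $F\subseteq P$, $M\subseteq[d]$, $|M|\le\Delta$ and $r\ge0$, such that:

- (a) $y(F)\ge1/4$.
- (b) $\|p-p'\|_{-M}\le r$ for all $p,p'\in F$.
- (c) For every $j\in M$ and $p\in F$, the points $p'\in F$ with $|p'[j]-p[j]|>\Gamma r$ have mass at least $\eta$.

We refer to the cell as $F$, call $r=r_F$ its radius, and put $\mathrm{dist}(F,u)=\min_{p\in F}\|p-u\|_{-M}$.

For each $\ell\in L$, start from the triple
$$\big(\{p\in P:\mathrm{dist}(\ell,p)\le r_\ell\},\ M(\ell),\ 2r_\ell\big).\tag{1}$$
While (c) fails for some $j$ and $p$, do the following: delete the points $p'$ with $|p'[j]-p[j]|>\Gamma r$, remove $j$ from $M$, and multiply $r$ by $3\Gamma$. Each step preserves (b) and deletes mass less than $\eta$. After at most $\Delta$ steps we have a cell of radius at most $2(3\Gamma)^\Delta r_\ell$.

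Scan these cells by increasing radius. Keep a cell unless it shares a point with an already kept cell that has the same set $M$. Let $\mathcal F$ be the family of kept cells. Then
$$\text{a cell }(F,M,r)\in\mathcal F\text{ is determined by }M\text{ and any one point of }F.\tag{2}$$

The cell of $\ell$ shares a point $p$ with a kept cell $F$ that has the same $M\subseteq M(\ell)$ and no larger radius. Since $\mathrm{dist}(\ell,p)\le r_\ell$, every $u\in\mathbb R^d$ satisfies
$$\mathrm{dist}(\ell,u)\le r_\ell+\|p-u\|_{-M}\le r_\ell+r_F+\mathrm{dist}(F,u).\tag{3}$$

Say that $u$ *serves* $F$ if $\mathrm{dist}(F,u)\le\Lambda r_F$. By (3), a set that serves all of $\mathcal F$ is within distance $(\Delta\log k)^{O(\Delta)}r_\ell$ of every $\ell$.

We count cells by recovering $M$ from a few points of $F$.

**Definition 4.3 (walk)** Let $(F,M,r)$ be a cell, $p_0\in F$ and $M_0\subseteq M$. A *walk* in $F$ from $(p_0,M_0)$ is a sequence $p_1,\dots,p_m\in F$, with $m\ge0$, for which the sets
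$$M_i=M_{i-1}\cup\{j:|p_i[j]-p_0[j]|>\Gamma r\}$$
strictly increase and end at $M_m=M$. Its *steps* are $a_i=|M_i\setminus M_{i-1}|$, and its *weight* is $y(p_1)\cdots y(p_m)$.

**Claim 4.4**

1. The walks in a cell from a given $(p_0,M_0)$ have total weight at least $\eta^\Delta$.
2. The list $(p_0,M_0,a_1,p_1,\dots,a_i,p_i)$ determines $M_i$ without reference to the cell. The list of a complete walk determines its cell in $\mathcal F$.
3. $|\mathcal F|\le4k(8\Delta k)^\Delta$.

**Proof.** By (b), only coordinates of $M$ are ever added. If $M_{i-1}\ne M$, then by (c) the points $p_i$ that enlarge $M_{i-1}$ have mass at least $\eta$. Induction on $|M\setminus M_0|$ proves Part 1.

The set $M_i\setminus M_{i-1}$ consists of the $a_i$ coordinates outside $M_{i-1}$ in which $p_i$ differs most from $p_0$. The threshold $\Gamma r$ separates them strictly from the others. Together with (2), this proves Part 2.

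There are $2^\Delta$ sequences of positive integers with sum at most $\Delta$. Take $M_0=\emptyset$, and sum $y(p_0)y(p_1)\cdots y(p_m)$ over all cells, all $p_0$ and all walks. Parts 1 and 2 give $|\mathcal F|\,\eta^\Delta/4\le2^\Delta k^{\Delta+1}$, which is Part 3. □

Let $g=\lceil\ln(10|\mathcal F|)\rceil$ and $A=8gh^2$. By Claim 4.4, both are $(\Delta\log k)^{O(1)}$.

#### 4.2.2 Anchors

We give every cell a reference point that is close to all of its points in all but $R$ coordinates. A typical point of $P$ will see few reference points, however many cells contain it and whatever their radii.

For $p,z\in P$, let $\mathrm{top}(p,z)$ be the set of $\min\{R,d\}$ coordinates in which $p$ and $z$ differ most.

**Lemma 4.5** In expected polynomial time we can choose an *anchor* $z_F\in P$ for every $F\in\mathcal F$ so that:

1. If $p\in F$ and $|p[j]-z_F[j]|>2hr_F$, then $j\in\mathrm{top}(p,z_F)$.
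2. The sets $Z(p)=\{z_F:p\in F\in\mathcal F\}$ satisfy $\sum_p y(p)|Z(p)|\le Ak$.

**Proof.** Let $N(p,t,r)$ be the set of $z\in P$ that differ from $p$ by more than $tr$ in at most $t\Delta$ coordinates. It grows with both $t$ and $r$. By (b), any two points $p,p'$ of a cell $(F,M,r)$ satisfy
$$F\subseteq N(p,1,r)\qquad\text{and}\qquad N(p,t,r)\subseteq N(p',t+1,r).$$

Fix $p_F\in F$. The masses of the sets $N(p_F,t,r)$ lie in $[1/4,k]$, and $2^h>4k$. Hence some $t=t_F\in\{1,3,\dots,2h-1\}$ satisfies $y(N(p_F,t+2,r))\le2y(N(p_F,t,r))$. Put $N_F=N(p_F,t_F,r)$. For every $p\in F$ we get
$$N_F\subseteq N(p,t_F+1,r)\qquad\text{and}\qquad y(N(p,t_F+1,r))\le2y(N_F).\tag{4}$$

Define $i_F\in\{0,\dots,h-1\}$ by $2^{i_F}\le4y(N_F)<2^{i_F+1}$. For each $i\in\{0,\dots,h-1\}$, let $Z_i$ be a sample from $y$ at rate $4g2^{-i}$. With probability at least $1-|\mathcal F|e^{-g}\ge0.9$, every $N_F$ meets $Z_{i_F}$. Choose $z_F$ in this intersection.

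By (4), $z_F$ differs from any $p\in F$ by more than $2hr_F$ in at most $R$ coordinates. This proves Part 1.

For Part 2, fix $p$, $t$ and $i$, and consider the cells $F\ni p$ with $t_F=t$ and $i_F=i$. Their sets $N(p,t+1,r_F)$ are nested, and by (4) each has mass less than $2^i$. So their union contains at most $4g$ points of $Z_i$ in expectation, and it contains the anchors of all these cells. There are $h^2$ pairs $(t,i)$, so $\mathbb E|Z(p)|\le4gh^2$.

By Markov's inequality, Part 2 holds with probability at least $1/2$. We repeat the sampling until both parts hold. □

#### 4.2.3 Bound on the number of light cells

Let $p^{J,z}$ be the point obtained from $p$ by replacing its coordinates in $J$ with those of $z$. Put $\lambda=1/(2gAR)$.

Define a measure $y'$ as follows. For every $p\in P$, every $z\in Z(p)$ and every $J\subseteq\mathrm{top}(p,z)$ with $1\le|J|\le\Delta$, add mass $y(p)\lambda^{|J|}$ at $p^{J,z}$. By Lemma 4.5, the total mass of $y'$ is at most
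$$Ak\sum_{a\ge1}(R\lambda)^a\le2AkR\lambda=k/g.\tag{5}$$

A cell is *heavy* if the points that serve it have $y'$-mass at least 1, and *light* otherwise.

**Lemma 4.6** $\mathcal F$ has at most $kQ$ light cells, where $Q=4A\big(8\Delta(R+1)/\lambda\big)^\Delta=(\Delta\log k)^{O(\Delta)}$.

**Proof.** A *code* of a light cell $(F,M,r)$ is a list
$$(p_0,z,M_0,a_1,p_1,\dots,a_m,p_m),$$
where $p_0\in F$, $z=z_F$, $M_0=M\cap\mathrm{top}(p_0,z)$, and the rest describes a walk in $F$ from $(p_0,M_0)$. Its weight is $y(p_0)y(p_1)\cdots y(p_m)$. By Claim 4.4, different cells have different codes, and the codes of each light cell weigh at least $\eta^\Delta/4$ in total.

Fix a prefix $(p_0,z,M_0,a_1,p_1,\dots,p_{i-1},a_i)$ of some code. It determines $M_{i-1}$. Let $Y$ be the set of points that follow this prefix in a code of some light cell. We show that
$$y(Y)\le\lambda^{-a_i}.\tag{6}$$

Among the light cells that have a code with this prefix, let $(F^*,M^*,r^*)$ have the largest radius. Then $p_0\in F^*$ and $M_{i-1}\subseteq M^*$. Take $p\in Y$, coming from a cell $(F,M,r)$, and let $J=M_i\setminus M_{i-1}$ be the set that $p$ adds.

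Every $j\in J$ lies in $M\setminus M_0$, so $j\notin\mathrm{top}(p_0,z)$. By Lemma 4.5, $|z[j]-p_0[j]|\le2hr$. Since $|p[j]-p_0[j]|>4hr$, we get $|p[j]-z[j]|>2hr$. Applying Lemma 4.5 to $p$ gives $J\subseteq\mathrm{top}(p,z)$. Also $z=z_F\in Z(p)$. So $p$ contributes mass $y(p)\lambda^{a_i}$ to $y'$ at the point $u=p^{J,z}$.

Outside $M$, the point $u$ agrees with $p$. In each coordinate of $M\setminus M_{i-1}$, it differs from $p_0$ by at most $\Gamma r$. For $J$ this was just shown, and for $M\setminus M_i$ it follows from the definition of $M_i$. Therefore
$$\mathrm{dist}(F^*,u)\le\|u-p_0\|_{-M_{i-1}}\le r+\Delta\Gamma r\le\Lambda r^*.$$
Thus $u$ serves $F^*$. Since $F^*$ is light, summing over $p\in Y$ gives $y(Y)\lambda^{a_i}<1$, which proves (6).

We now sum the weights of all codes. The pairs $(p_0,z)$ have total weight at most $Ak$. There are at most $(R+1)^\Delta$ choices of $M_0$ and $2^\Delta$ choices of $(a_1,\dots,a_m)$. For each of these, (6) bounds the sum over $p_1,\dots,p_m$ by $\lambda^{-\Delta}$. Dividing $Ak\,(2(R+1)/\lambda)^\Delta$ by $\eta^\Delta/4$ proves the lemma. □

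**Proof of Theorem 3.2.** Suppose first that $\Delta\log k\le d+1$. Sample from $y'$ at rate $g$, and from $y$ at rate $4\ln Q$. Then add one point of each cell of $\mathcal F$ that is not yet served.

A heavy cell needs this repair with probability at most $e^{-g}\le1/|\mathcal F|$, and a light cell with probability at most $1/Q$. By (5) and Lemma 4.6, the expected number of points is at most
$$k+4k\ln Q+1+k=O(bk).$$
All cells are served, so (3) gives the bound on the distances.

Now suppose that $d+1<\Delta\log k$. Apply the scan of Section 4.2.1 directly to the triples (1). Inequality (3) still holds. For each $M$, the kept sets are disjoint and have mass at least $1/2$, so at most $2k(d+1)^\Delta$ sets are kept. Sample from $y$ at rate $2\Delta\ln(d+1)$ and add a point of each kept set that was missed. The expected size is $O(bk)$, and (3) gives $\mathrm{dist}(\ell,B_0)\le3r_\ell$.

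In both cases, repeat until the size is at most twice the bound on its expectation. □

### 4.3 The lower bound

The notation of this subsection is independent of the previous ones. Theorem 3.3 will follow from this reduction.

**Theorem 4.7** There is a constant $\delta>0$ such that the following holds for every sufficiently large prime $q$. A randomized algorithm maps a SAT formula of length $n_0$ to an integer $k$ and a set of axis-parallel integer lines in dimension $2^{O(q\log^2q)}$. It runs in time $\exp\big(2^{O(q\log^2q)}\log n_0\big)$, which also bounds $k$. With probability at least $0.9$:

- If the formula is satisfiable, then $k$ points hit all the lines.
- Otherwise, every set of points that hits all the lines has size at least $\delta qk$.

The proof has three steps. We first place a game on the axis-parallel lines of a grid. We then keep a random subset of the grid, which gives a hard instance when the centers are restricted to that subset. Finally, a Cartesian power removes the restriction.

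We use two published results.

**Theorem 4.8 (Feige [17], Raz [18])** There is a constant $c_0>0$ and a polynomial-time map from SAT formulas to games of the following form. A game is a bipartite graph $(U,W,E)$, with degree 3 on $U$ and degree 5 on $W$, together with maps $\pi_e:[7]\to[2]$ for $e\in E$.

- If the formula is satisfiable, there are labels $f(u)\in[7]$ and $f'(w)\in[2]$ with $\pi_{uw}(f(u))=f'(w)$ for all $uw\in E$.
- Otherwise, let $m\ge1$, $f:U^m\to[7]^m$ and $f':W^m\to[2]^m$ be arbitrary. For independent uniform edges $u_1w_1,\dots,u_mw_m$, the probability that $\pi_{u_tw_t}(f(u_1,\dots,u_m)_t)=f'(w_1,\dots,w_m)_t$ for all $t$ is at most $2^{-c_0m}$.

**Theorem 4.9 (Balogh and Samotij [21, Theorem 1.6], with their $\alpha=1/2$)** Let $\mathcal H$ be a nonempty $X$-uniform hypergraph on $v$ vertices. Let $\gamma,\theta\in(0,1)$ and $e_0\ge v$ satisfy $\gamma\theta v\ge2\cdot10^9X^7$ and $10^4X^5\theta\le\gamma$. Suppose that for $2\le t\le X$, every $t$ vertices lie in at most $(\theta/(10^6X^5))^{t-1}e_0/v$ edges.

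Then there is a family of at most
$$\exp\big(10^4X^5\gamma^{-1}\ln(2e)\,\theta\ln(e/\theta)\,v\big)$$
vertex sets, called *containers*, such that every independent set lies in one of them. Each container $C$ either has $|C|\le v/2$, or has a subset of size at least $(1-\gamma)|C|$ that spans fewer than $e_0$ edges.

#### 4.3.1 A game on the lines of a grid

**Parameters.** Choose $m=\Theta(\log q)$ so that $2^{-c_0m}<2^{-20}q^{-3}$ and $(1024q)^2e^{-m/4}<1/100$.

Choose $1024q$ binary words, called *types*, such that for every ordered pair of distinct types there are at least $m$ positions where the first has 0 and the second has 1. By Chernoff's bound, random words of length $8m$ have this property with probability at least $0.99$. Delete the positions where all words agree, and let $s\le8m$ be the remaining length.

A *label* is an element of $[7]^s$. Embed the labels in a vector space of least possible dimension over $\mathbb F_q$, and let $\Sigma$ be the set of affine maps from that space to $\mathbb F_q$. For uniform $\varphi\in\Sigma$, the values of $\varphi$ on the labels are uniform and pairwise independent.

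Let $X$ be the least multiple of 4 greater than $8q\ln(q7^s)$, and let $K=5^sX$. Then $X=O(q\log q)$, and both $K$ and $|\Sigma|$ are $q^{O(1)}$.

**The grid.** Let $D$ be a multiple of $1024q$, to be fixed in Lemma 4.11. Assign a type $\tau^i$ to each $i\in[D]$, using all types equally often. Identify $U$ and $W$ with subsets of $\mathbb Z_\nu$, where $\nu=\max\{|U|,|W|\}$.

Consider the points $z=(z^1,\dots,z^D)$ whose coordinates are
$$z^i=(z^i_0,z^i_1,\dots,z^i_s)\in[X]\times\mathbb Z_\nu^s .$$
Encoding each $z^i$ as one integer places these points in $\mathbb R^D$. For $t\in[s]$, define in $\mathbb Z_\nu$
$$u_t(z)=\sum_{i:\ \tau^i_t=1}z^i_t,\qquad w_t(z)=\sum_{i:\ \tau^i_t=0}z^i_t .$$
Let $Z$ be the set of points for which $u_t(z)w_t(z)\in E$ for all $t$, and let $N=|Z|$. Then $X^D\le N\le(X\nu^s)^D$.

For $z\in Z$, let $\ell(z,i)$ be the line through $z$ parallel to the $i$th axis. Consider the points of $Z$ on this line. If $\tau^i_t=0$, then $u_t$ is constant on them and $w_t$ ranges over its 3 neighbors. If $\tau^i_t=1$, then $w_t$ is constant and $u_t$ ranges over its 5 neighbors.

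So these points split into between $3^s$ and $5^s$ *groups*. A group consists of $X$ points that differ only in $z^i_0$. In particular, the line contains at most $K$ points of $Z$.

For a group $G$ on this line, the *view* $\pi_G(a)$ of a label $a$ is the vector whose $t$th entry is $a_t$ if $\tau^i_t=0$, and $\pi_{u_tw_t}(a_t)$ if $\tau^i_t=1$.

**Patterns.** A *pattern* on a line is a set of $X$ pairs $(z,\varphi_z)\in Z\times\Sigma$. Its points are distinct, with $X/2$ in each of two different groups $G_1,G_2$ of the line. It must satisfy the following condition. Whenever two labels have $\pi_{G_1}(a)=\pi_{G_2}(a')$, the values $\varphi_z(a)$ at its points in $G_1$ and $\varphi_z(a')$ at its points in $G_2$ together cover $\mathbb F_q$.

Put $\sigma=1/24$.

**Lemma 4.10**

1. If the formula is satisfiable, then $Z\times\Sigma$ can be colored by $\mathbb F_q$ so that every pattern contains all $q$ colors.
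2. Otherwise, let $T\subseteq Z\times\Sigma$ have $|T|\ge(1-\sigma)N|\Sigma|$. For uniform $(z,i)\in Z\times[D]$, with probability at least $1/4$ some pattern on $\ell(z,i)$ is contained in $T$.

**Proof.** For Part 1, take the labels $f,f'$ of Theorem 4.8. Give $z$ the label $a(z)=(f(u_t(z)))_{t\in[s]}$, and give $(z,\varphi)$ the color $\varphi(a(z))$. The labels of all points on a line have the same view, so every pattern contains all colors.

For Part 2, call a line *free* if no pattern on it is contained in $T$. Suppose that $\ell(z,i)$ is free with probability more than $3/4$. We derive strategies that contradict Theorem 4.8.

*Lists of points.* Let $T_z=\{\varphi:(z,\varphi)\in T\}$. Call $z$ *good* if $|T_z|\ge|\Sigma|/2$. All but a $2\sigma$ fraction of the points are good. The *list* of a good point $z$ consists of the labels $a$ for which some $x_a\in\mathbb F_q$ satisfies
$$\Pr_{\varphi\in T_z}[\varphi(a)=x_a]<\frac1{2q}.$$
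The other points have empty lists.

Suppose that a list has $l$ labels, and count those with $\varphi(a)=x_a$. Over $\Sigma$, this count has mean $l/q$ and variance at most $l/q$. Over $T_z$, its mean is at most $l/(2q)$. Hence $\frac12(l/2q)^2\le l/q$, and so $l\le8q$.

*Lists of groups.* Call a group *good* if at least half of its points are good. Its *list* consists of the labels that appear in the lists of at least $X/4$ of its points. This list has at most $32q$ labels.

In a good group, take $X/2$ good points and choose $\varphi_z\in T_z$ uniformly and independently at each of them. A label outside the list of the group is outside the lists of at least $X/4$ of these points. It therefore misses a given value with probability at most $e^{-X/(8q)}<1/(q7^s)$. By the union bound, for some choice of the $\varphi_z$, every label outside the list of the group takes all $q$ values.

It follows that on a free line, the lists of any two different good groups contain labels with a common view. Otherwise the choices made for these two groups would form a pattern contained in $T$.

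*Lists of lines.* On each free line with at least two good groups, fix one good group. The views of the labels in its list form the *list* of the line. This list is nonempty and has at most $32q$ elements. Call $(z,i)$ *matched* if some label $a(z,i)$ in the list of $z$ has its view in the list of $\ell(z,i)$. In every good group of such a line, at least a quarter of the points are matched.

The group of a uniform pair $(z,i)$ fails to be good with probability at most $4\sigma$. Since every line has at least three groups, it is the only good group on its line with probability at most $2\sigma$. So $(z,i)$ is matched with probability at least $(3/4-6\sigma)/4=1/8$.

*Strategies.* Choose $z,i,i'$ uniformly and independently. The list of $z$ has at most $8q$ labels. By the Cauchy–Schwarz inequality, with probability at least $(1/8)^2/(8q)=1/(512q)$, both pairs are matched and $a(z,i)=a(z,i')$. The types of $i$ and $i'$ coincide with probability $1/(1024q)$. So we can fix $i,i'$ of different types for which this event has probability at least $1/(1024q)$ over $z$.

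Let every line answer with a uniform element of its list, or arbitrarily if it has no list. With probability at least
$$\frac{1}{1024q\,(32q)^2}=2^{-20}q^{-3},$$
the answers of $\ell(z,i)$ and $\ell(z,i')$ are views at $z$ of one and the same label.

Let $J$ be a set of $m$ positions $t$ with $\tau^i_t=0$ and $\tau^{i'}_t=1$. Fix the answers, and fix all entries of $z$ except $z^i_t$ and $z^{i'}_t$ for $t\in J$, so that this probability does not decrease. The edges $u_tw_t$ for $t\in J$ are now uniform and independent.

The line $\ell(z,i)$ is a function of $(u_t)_{t\in J}$ alone, and $\ell(z,i')$ is a function of $(w_t)_{t\in J}$ alone. Their answers, restricted to $J$, satisfy all $m$ constraints with probability at least $2^{-20}q^{-3}>2^{-c_0m}$. This contradicts Theorem 4.8. □

#### 4.3.2 A random subset of the grid

Let $\rho=1/(8K)$. Independently, make each $z\in Z$ *active* with probability $\rho$, and give each active point a uniform $\varphi_z\in\Sigma$. Let $V$ be the set of active points and let $I=\{(z,\varphi_z):z\in V\}$. Let $L_0$ be the set of lines on which some pattern is contained in $I$.

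If the formula is satisfiable, Lemma 4.10 gives a coloring $\chi:V\to\mathbb F_q$ under which every line of $L_0$ contains all $q$ colors.

**Lemma 4.11** There are a constant $\delta>0$ and a choice of $D=2^{O(q\log^2q)}$ such that the following holds if the formula is unsatisfiable. With probability at least $0.95$, every $S\subseteq V$ that hits all lines of $L_0$ has $|S|\ge2\delta|V|$.

**Proof.** Fix $S\subseteq Z$ with $|S|\le\rho N$. Let $\mathcal H_S$ be the $X$-uniform hypergraph on $Z\times\Sigma$ whose edges are the patterns on lines that miss $S$. If $S$ hits all of $L_0$, then $I$ is independent in $\mathcal H_S$.

The line $\ell(z,i)$ meets $S$ with probability at most $|S|K/N\le1/8$. Put $v=N|\Sigma|$ and $e_0=ND/(8K)$. By Lemma 4.10, every set of at least $(1-\sigma)v$ vertices spans at least $e_0$ edges of $\mathcal H_S$. Two points determine a line, so any two vertices lie in at most $(K|\Sigma|)^X$ edges.

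We apply Theorem 4.9 with $\gamma=\sigma/2$. Choose $\theta=q^{-O(1)}$ so small that $10^4X^5\theta\le\gamma$ and the bound on the number of containers is at most $e^{\sigma\rho N/4}$. Let $D$ be the least multiple of $1024q$ such that
$$D\ge8(K|\Sigma|)^{X+1}(10^6X^5/\theta)^{X}.$$
Then $D=q^{O(X)}=2^{O(q\log^2q)}$. The degree conditions and $e_0\ge v$ hold by this choice. The condition on $\gamma\theta v$ holds because $N\ge X^D$.

Every container has at most $(1-\sigma/2)v$ vertices, since $(1-\sigma/2)^2\ge1-\sigma$. If a container omits a fraction $\xi_z$ of $\{z\}\times\Sigma$, then it contains $I$ with probability
$$\prod_{z\in Z}(1-\rho\xi_z)\le e^{-\sigma\rho N/2}.$$
Hence $I$ is independent in $\mathcal H_S$ with probability at most $e^{-\sigma\rho N/4}$.

This event depends only on the points outside $S$, so it is independent of the event $S\subseteq V$. Choose $\delta\le1/4$ such that $4\delta\ln(e/(4\delta))\le\sigma/8$. The probability that some $S\subseteq V$ with $|S|\le4\delta\rho N$ hits all of $L_0$ is at most
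$$\sum_{j\le4\delta\rho N}\binom Nj\rho^j\,e^{-\sigma\rho N/4}\le\Big(\frac e{4\delta}\Big)^{4\delta\rho N}e^{-\sigma\rho N/4}\le e^{-\sigma\rho N/8}.$$
Finally, Chernoff's bound gives $\rho N/2\le|V|\le2\rho N$ except with probability $e^{-\Omega(\rho N)}$. □

#### 4.3.3 Arbitrary centers

**Proof of Theorem 4.7.** We work in $(\mathbb R^D)^D$. Let $L$ consist of all the axis-parallel lines
$$\{v_1\}\times\dots\times\{v_{j-1}\}\times\ell\times\{v_{j+1}\}\times\dots\times\{v_D\},$$
where $j\in[D]$, $\ell\in L_0$ and all $v_i\in V$. Let $k=\lceil|V|^D/q\rceil$. Except with negligible probability, $|V|\ge\rho N/2\ge q$, and then $k\le2|V|^D/q$.

Suppose that the formula is satisfiable. Color $(v_1,\dots,v_D)\in V^D$ by $\sum_j\chi(v_j)$. Every line of $L$ contains all $q$ colors. So the smallest color class, which has at most $k$ points, hits all of $L$.

Now suppose that the formula is unsatisfiable and that the conclusion of Lemma 4.11 holds. Let $S\subseteq(\mathbb R^D)^D$ hit all of $L$. A *fiber* is a copy of $\mathbb R^D$ obtained by fixing all factors but one at points of $V$. There are $D|V|^{D-1}$ fibers, and each contains a copy of $L_0$.

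Suppose that a fiber contains $n_1$ points of $S\cap V^D$ and $n_2$ other points of $S$. Each of the latter lies on at most $D$ lines of the copy of $L_0$, and each of these lines contains a point of $V$. Replacing the $n_2$ points by such points and applying Lemma 4.11 gives
$$n_1+Dn_2\ge2\delta|V|.$$
A point of $V^D$ lies in $D$ fibers, whereas any other point lies in at most one. Summing over the fibers gives $D|S|\ge2\delta D|V|^D$. Hence $|S|\ge2\delta|V|^D\ge\delta qk$.

The dimension is $D^2=2^{O(q\log^2q)}$. The construction takes time $(X\nu^s)^{O(D^2)}$, which is within the stated bound. □

**Proof of Theorem 3.3.** Run the assumed algorithm on the output of Theorem 4.7. Accept if it returns fewer than $\delta qk$ centers of cost zero.

For a satisfiable formula, $\mathrm{opt}(L,k)=0$, so an $(\alpha,\beta)$-approximation has cost zero for every finite $\alpha$. If $\beta<\delta q$, we therefore accept with probability at least $0.6$. For an unsatisfiable formula, we accept with probability at most $0.1$.

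For Part 1, take the largest prime $q$ for which the dimension is at most $d$, and pad the lines with zero coordinates. Then $q=\Omega(\log d/(\log\log d)^2)$. Since $q$ is a constant, the reduction takes polynomial time.

For Part 2, take a prime $q$ with $q\log^2q=\Theta(\log\log n_0)$. The reduction takes time $2^{\mathrm{polylog}\,n_0}$, and $\log\log k=O(\log\log n_0)$. Hence $q=\Omega(\log\log k/(\log\log\log k)^2)$.

In both cases $\beta<\delta q$ once $c$ is small enough. □
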